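\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Fop}{\operatorname{F}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sP}{\mathsf P}
\newcommand{\sC}{\mathsf C}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{DEF}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\title{A Universal Threshold for Community Detection\\ from Arbitrary Data Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study community detection from $L$ data sources on the same $n$ subjects. Each source may be an arbitrary channel, such as a lattice, an adversarial network or a matrix of covariates. We assume that the subjects are placed in the different sources independently at random. To each source we attach one number, its susceptibility $\chi$, and we prove that detection and weak recovery are possible whenever $\sum_{\ell}(1-1/\chi_\ell)>1$, for any fixed number of communities. The algorithm receives one correlation matrix from each source, adds up their regularized inverses, and solves one semidefinite program.

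For two balanced communities we prove a matching information-theoretic lower bound for recovery, for a class of sources that is closed under label noise. It contains block models, Gaussian covariates, weak signals on arbitrary bounded-degree graphs, and every source satisfying a smoothness condition once its label noise is large enough. The threshold of \cite{GHL26} for contextual multi-layer block models is a special case. The proofs rest on an exact conditioning scheme for random permutations and on an entropy argument that gives a Friedman-type spectral bound for general matrices.
\end{abstract}

\tableofcontents

\section{Introduction}

Community detection asks for the hidden labels of $n$ subjects, given noisy relational data. Its theory is most complete for the stochastic block model (SBM). There, two balanced communities can be estimated better than by chance exactly above the Kesten--Stigum (KS) threshold \cite{DKMZ11,Mas14,MNS15,MNS18}.

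The same subjects usually appear in several data sets, and together these can reveal communities that none of them reveals alone. The point where this happens has been located one model at a time: for a network with Gaussian covariates \cite{DSMM18,LS23}, for several networks of growing degree \cite{MN23,YLS24}, and by Gong, Huang and Li \cite{GHL26} for covariates together with sparse networks that carry noisy copies of the labels. When no single source suffices, the threshold of \cite{GHL26} is
\begin{equation}\label{eq-GHL}
\frac{\mu^2}{\gamma}+\sum_{\ell}\frac{\rho^4\epsilon_\ell^2\lambda_\ell}{1-(1-\rho^4)\epsilon_\ell^2\lambda_\ell}=1\,.
\end{equation}
Here $\mu^2/\gamma$ and $\epsilon_\ell^2\lambda_\ell$ are the signal-to-noise ratios of the covariates and of the networks, and $\rho$ is the correlation between the labels and their copies.

All of these results start from a complete mean-field description of every source. Real networks have geometry and many short cycles, and often no usable model at all. This paper asks whether anything like \eqref{eq-GHL} holds for them. Our starting point is that every term of \eqref{eq-GHL} equals $1-1/\chi$, where $\chi$ measures how well one source, taken alone, predicts which pairs of subjects share a label. In this form the threshold does not refer to a model. We make two contributions.
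\begin{itemize}
\item We show that $\sum_\ell(1-1/\chi_\ell)>1$ suffices for detection and recovery from \emph{arbitrary} sources. One polynomial-time rule combines them, without knowing how they were generated.
\item We show that this is the exact recovery threshold for a broad class of sources, including layers with many short cycles.
\end{itemize}

\subsection{The multi-source model and main results}

Fix $q\ge2$, a law $\varpi$ on $[q]$ with full support, and a function $f:[q]\to\mathbb R$ with mean $0$ and variance $1$ under $\varpi$. For a labeling $\sigma\in[q]^n$, let $\one_c$ be the indicator vector of label $c$, and put
\[
\xi_i=f(\sigma_i),\qquad \Theta_{ij}=\one\{\sigma_i=\sigma_j\}/\varpi(\sigma_i)-1\,.
\]
The \emph{binary case} is $q=2$ with $\varpi$ uniform. There we write $x=\xi\in\{\pm1\}^n$ for the labeling, so that $\Theta=xx^\top$.

\begin{DEF}[Source]
A \emph{source} $\sS$ is a sequence, indexed by $n$, of Markov kernels from $[q]^n$ to arbitrary measurable spaces. Its $n$ input coordinates are called \emph{sites}. For $\rho\in(0,1]$, the source $\sS^\rho$ resamples each input label from $\varpi$ with probability $1-\rho$, independently, and then applies $\sS$.
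\end{DEF}

\begin{DEF}[Multi-source model]
Fix sources $\sS_1,\ldots,\sS_L$. Sample $\sigma\sim\varpi^{\otimes n}$ and independent uniform bijections $\pi_1,\ldots,\pi_L$ from sites to subjects. Given these, sample $Y_\ell\sim\sS_\ell(\sigma\circ\pi_\ell)$ independently. We observe $(\pi_\ell,Y_\ell)_{\ell\le L}$, and we denote the law by $\Pb$. Under the null law $\Qb$, each source uses its own independent copy of $\sigma$.
\end{DEF}

The placements $\pi_\ell$ are observed. Their randomness expresses that the structures of different sources are unrelated, except through the labels. For an exchangeable source, such as an SBM, the placement has no effect.

\begin{DEF}
A test achieves \emph{strong detection} if the sum of its error probabilities under $\Pb$ and $\Qb$ tends to $0$. An estimator $X\in\mathbb R^{n\times n}$ achieves \emph{weak recovery} if
\[
\liminf_{n\to\infty}\E_\Pb\Big[\frac{\langle X,\Theta\rangle}{\|X\|_{\Fop}\|\Theta\|_{\Fop}}\Big]>0\,.
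\]
\end{DEF}

The next two definitions concern a single source, with $\sigma\sim\varpi^{\otimes n}$ and $Y\sim\sS(\sigma)$.

\begin{DEF}[Susceptibility]\label{def-score}
A symmetric matrix $M=M(Y)$ with zero diagonal is a \emph{score} with \emph{gain} $a\ge0$ if, for some constant $K$, we have $-I\preceq M\preceq KI$ and, with high probability, for all $c\in[q]$,
\begin{align}
\langle\one_c,M\xi\rangle&=\big(a\,\varpi(c)f(c)+o(1)\big)n\,,\tag{S1}\label{S1}\\
\textstyle\sum_{i:\sigma_i=c}\sum_jM_{ij}^2&\le\big(a\,\varpi(c)+o(1)\big)n\,,\tag{S2}\label{S2}\\
\textstyle\sum_i(M\one_c)_i^4&\le Kn\,.\tag{S3}\label{S3}
\end{align}
The \emph{susceptibility} $\chi(\sS)\in[1,\infty]$ is one plus the supremum of the gains of all scores.
\end{DEF}

Thus $I+M$ is a correlation matrix, and we ask only about its averages. The model example is the posterior correlation matrix $\sC=\E[\xi\xi^\top\mid Y]$. Conditions \eqref{S1}, \eqref{S2} and the Cauchy--Schwarz inequality give
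\begin{equation}\label{eq-chi}
\chi\le1+\liminf_{n\to\infty}\frac1n\sum_{i\ne j}\E\big[\sC_{ij}^2\big]\,,
\end{equation}
with equality whenever $\sC-I$ is a score. The right-hand side is the spin-glass susceptibility of the posterior.

\begin{DEF}[Tame source]\label{def-tame}
In the binary case, a source is \emph{$s$-bounded}, for $s\in(0,1)$, if there are a probability measure $Q$ and functions $p_x\ge0$ with the following properties. First, $p_xQ\le\sS(x)$ and $\E_x\int p_x\,dQ\to1$. Second, for independent uniform $x,x'$, the function
\[
k(z)=\E\Big[\int p_xp_{x'}\,dQ\ \Big|\ \langle x,x'\rangle=\sum_iz_i\Big],\qquad z\in\{\pm1\}^n,
\]
satisfies $\|k\|_{1/s}\le e^{o(n)}$ under the uniform law. A source is \emph{tame} if $1<\chi<\infty$ and it is $(1-1/\chi)$-bounded.
\end{DEF}

Write $\chi_\ell=\chi(\sS_\ell)$ and define
\begin{equation}\label{eq-F}
F=\sum_{\ell=1}^L\Big(1-\frac1{\chi_\ell}\Big)\,.
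\end{equation}

\begin{thm}\label{thm-main}
Let $\sS_1,\ldots,\sS_L$ be arbitrary sources. If $F>1$, then strong detection and weak recovery are possible. Both are achieved in polynomial time by Algorithm~\ref{alg-main}, given any scores whose gains satisfy $\sum_\ell a_\ell/(1+a_\ell)>1$.

Conversely, in the binary case, if the sources are tame and $F<1$, then weak recovery is information-theoretically impossible.
\end{thm}

Susceptibility and tameness are checked for each source separately. The sources in the next theorem can therefore be mixed freely.

\begin{thm}\label{thm-examples}
Let $\varpi$ be uniform.
\begin{enumerate}
\item[(1)] The SBM with edge probabilities $\frac\lambda n(1+\epsilon\Theta_{ij})$ and $0<\epsilon^2\lambda<1$ has $1-1/\chi\ge\epsilon^2\lambda$. A covariate matrix with $p=n/\gamma$ independent columns $\mathcal N(0,I+\frac\mu n\Theta)$ and $0<\mu<\sqrt\gamma$ has $1-1/\chi\ge\mu^2/\gamma$. In the binary case equality holds and both sources are tame.
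\item[(2)] Every source satisfies $\chi(\sS^\rho)-1\ge\rho^4(\chi(\sS)-1)$. If $\sS$ is tame, then equality holds and $\sS^\rho$ is tame.
\item[(3)] In the binary case, let $G_n$ be any graphs with all degrees in $[1,\Delta]$. Let each edge $ij$ independently report $x_ix_j$, correctly with probability $\frac{1+\epsilon}2$. If $0<\epsilon\le\epsilon_0(\Delta)$ and $\frac1n\E\|\sC\|_{\Fop}^2$ converges, then the limit is $\chi$ and the source is tame.
\item[(4)] In the binary case, let $\sS$ be any source with $a=\chi-1\in(0,\infty)$, and put
\[
\mathcal Z(\tau)=\sum_{A\subset[n]}\tau^{|A|}\,\E\Big[\prod_{i\in A}x_i\ \Big|\ Y\Big]^2.
\]
Suppose that, for some $\kappa>0$, with high probability
\begin{equation}\label{eq-smooth}
\tfrac1n\log\mathcal Z(\tau)\le\tfrac a2\tau^2+\kappa\tau^4+o(1)\quad\text{uniformly in }\tau\in[0,1]\,.
\end{equation}
Then $\sS^\rho$ is tame whenever $\rho^4\le\min\{\frac1{12a},\frac a{26\kappa}\}$.
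\end{enumerate}
The scores in (1) and (3) can be computed in polynomial time.
\end{thm}

\begin{remark}
Parts (1) and (2) turn $F=1$ into \eqref{eq-GHL}. They recover the recovery threshold of \cite{GHL26}, and they show that it is attained efficiently for every $q$. Part (3) gives the exact threshold when some of the layers are grids or other graphs with short cycles. Part (4) assumes no structure at all. Indeed, $\mathcal Z\le2^n$, and its $\tau^2$ coefficient is $\frac12\|\sC-I\|_{\Fop}^2$. So if the source is invariant under $x\mapsto-x$ and $\frac1n\|\sC\|_{\Fop}^2\to\chi$, then \eqref{eq-smooth} asks only for a Taylor expansion at $0$ that is uniform in $n$.
\end{remark}

\begin{remark}
By part (1), every value of $\chi\in(1,\infty)$ is attained by a tame SBM. Hence $F>1$ is, up to the boundary, the best sufficient condition that can be stated in terms of susceptibilities. Among all sources with given susceptibilities, block models are the least favorable.
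\end{remark}

\begin{remark}
The layers can be adversarial. In the binary case, let an adversary see the labels of the sites and build any $d$-regular graph with a fraction $\frac{1+\epsilon}2+o(1)$ of its edges inside the communities, where $\epsilon\le1/d$. Then $\epsilon$ times the adjacency matrix is a score with gain $d\epsilon^2$. So $L$ such layers suffice once $(L-1)d\epsilon^2>1$.
\end{remark}

\begin{remark}
The converse cannot hold for all sources. Split the sites into blocks of four and report the product of the labels in each block. Then $\chi=1$ by \eqref{eq-chi}. However, a labeling $x'$ with $|\langle x,x'\rangle|\le n/2$ satisfies all the constraints of one such source with probability at most $(n+1)(17/32)^{n/4}$. By a union bound, five such sources allow weak recovery.
\end{remark}

\subsection{Discussions and other related works}

{\bf Multi-view thresholds.} Spectral methods reach the threshold for contextual and multi-view spiked matrices \cite{BCSH24,DHL26,YSL26} and for non-uniform hypergraph SBMs \cite{FSZ26}. For multi-layer SBMs with more communities, \cite{Li26} gives low-degree evidence that the generalized KS threshold is the computational one. These works treat Gaussian or locally tree-like sources. For a single grid, recovery is known to undergo a phase transition \cite{AMMSS18}, but its location is not known. Formulas of the shape \eqref{eq-F} are known for percolation on free products \cite{Koz08} and in the physics of small-world networks \cite{Has03}. They also match the stability heuristic for turbo decoding \cite{tB01}. We know of no earlier theorem that gives such a threshold for general sources.

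\medskip\noindent{\bf Adding precision matrices.} Gaussian beliefs are combined by adding their inverse covariances, as in \cite{OW05}. For sources that are matchings, our fused matrix is the Bethe Hessian \cite{SKZ14}. Robust algorithms for a single SBM have also had to discard localized eigenvectors \cite{DdNS21,MRW24}. The difficulty here is that a score may be sparse, dense or deterministic, and its entries have no independence.

\medskip\noindent{\bf Random permutations.} We must show that the fused matrix has no spurious negative direction. The strong convergence theorems of \cite{Fri08,BC19} concern graphs and lifts of bounded degree. Freeness over the diagonal \cite{ACDGM21} covers general matrices, but it does not see individual eigenvalues. We instead add a small multiple of a supposed negative direction to a Gaussian field, and we compare entropies. This is in the spirit of the entropy inequalities of \cite{BS19}. To construct the informative direction, we reveal the permutations gradually, in analogy with the conditioning method of \cite{Bol14} for Gaussian matrices. The lower bound is a second moment argument, as in \cite{BMNN16,GHL26}. H\"older's inequality produces the sum in \eqref{eq-F}, and hypercontractivity takes the place of the moment comparison of \cite{GHL26}.

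\medskip\noindent{\bf Open problems.} We do not know whether the source in Theorem~\ref{thm-examples}(3) is tame for every $\epsilon$ at which its susceptibility is finite, even on the square grid. Our lower bound concerns recovery only. It would also be interesting to find the optimal accuracy above the threshold for general sources.

\subsection{Notation and paper organization}

For vectors we write $\langle u,v\rangle_n=\frac1n\langle u,v\rangle$ and $\|u\|_n^2=\langle u,u\rangle_n$. The vector $[u]_T$ is $u$ with its entries clipped to $[-T,T]$. For a matrix, $\|A\|$ is the operator norm, $\|A\|_n=n^{-1/2}\|A\|_{\Fop}$, and $\|A\|_*$ is the trace norm. We write $\sP$ for the orthogonal projection onto $\mathcal V=\operatorname{span}\{\one_c\}$, and $u^\circ=u-\sP u$. Limits of random variables are in probability. Constants $c,C>0$ may depend on the fixed parameters of the model and of the scores.

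Section~\ref{sec-lower} proves the lower bound. Section~\ref{sec-alg} gives the algorithm and deduces the two theorems above. Section~\ref{sec-analysis} analyzes the algorithm. The appendices contain the proofs of four lemmas.

\section{Information-theoretic lower bound}\label{sec-lower}

This section treats the binary case. For two labelings we write $z=x\odot x'$ and $r=\langle x,x'\rangle_n$.

\subsection{The recovery lower bound}

\begin{proposition}\label{prop-lower}
If each $\sS_\ell$ is $s_\ell$-bounded and $s=\sum_\ell s_\ell<1$, then weak recovery is impossible.
\end{proposition}

\begin{proof}
Take $Q_\ell,p^\ell_x,k_\ell$ from Definition~\ref{def-tame}. Let $\widetilde Q$ be the law under which the $\pi_\ell$ are uniform, $Y_\ell\sim Q_\ell$, and all of these are independent. Call $x$ balanced if $|\sum_ix_i|\le n^{2/3}$, and put
\[
\widetilde p_x=\one\{x\text{ is balanced}\}\prod_\ell p^\ell_{x\circ\pi_\ell}(Y_\ell),\qquad\mathcal L=\E_x\widetilde p_x\,.
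\]
The measure $2^{-n}\widetilde p_x\widetilde Q$ is dominated by the joint law of $x$ and the data, and its mass is $1-o(1)$.

Given $z$, the orbit of $(x,x')$ under permutations is determined by the sums of $x$ over $\{z_i=1\}$ and over $\{z_i=-1\}$. For a balanced pair both sums are at most $n^{2/3}$ in absolute value. A sum of at most $n$ uniform signs takes a feasible value $j$ with probability at least $e^{-|j|}/(n+1)$. So the orbit of a balanced pair has probability $e^{-o(n)}$ given $r$. Averaging over $\pi_\ell$ is averaging over this orbit. Since the $\pi_\ell$ are independent,
\[
\int\widetilde p_x\widetilde p_{x'}\,d\widetilde Q\le e^{o(n)}\prod_\ell k_\ell(z)\,.
\]
Fix $\varepsilon>0$. H\"older's inequality with exponents $1/s_1,\ldots,1/s_L,1/(1-s)$ gives
\[
\E_{x,x'}\Big[\one\{|r|\ge\varepsilon\}\int\widetilde p_x\widetilde p_{x'}\,d\widetilde Q\Big]\le e^{o(n)}\big(2e^{-\varepsilon^2n/2}\big)^{1-s}\to0\,.
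\]
By Cauchy--Schwarz, the expected normalized correlation of any estimator with $xx^\top$ is at most
\[
o(1)+\Big(\int\mathcal L^{-1}\,\E_{x,x'}\big[r^2\,\widetilde p_x\widetilde p_{x'}\big]\,d\widetilde Q\Big)^{1/2}.
\]
Split the integral according to whether $|r|<\varepsilon$, or $\mathcal L\le\varepsilon$, or neither. It is at most $\varepsilon^2+\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Criteria for $s$-boundedness}

Let $D(r\|\tau)$ be the relative entropy between the laws on $\{\pm1\}$ with means $r$ and $\tau$. Put $J(r)=D(r\|0)$, so that $J(r)\ge r^2/2+r^4/12$. Each value of $r$ has probability at most $e^{-nJ(r)}$. Hence a source is $s$-bounded as soon as
\begin{equation}\label{eq-pointwise}
k(z)\le\exp\big(snJ(r)+o(n)\big)\quad\text{uniformly in }z\,.
\end{equation}

\begin{lemma}\label{lem-meanfield}
The SBM is $\epsilon^2\lambda$-bounded, and the covariate matrix is $\mu^2/\gamma$-bounded.
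\end{lemma}

\begin{proof}
These computations are standard; see \cite{MNS15,GHL26}. For the SBM, let $Q$ be the Erd\H os--R\'enyi law and $p_x$ the likelihood ratio. Then
\[
k(z)=\prod_{i<j}\Big(1+\frac{\epsilon^2\lambda}{n-\lambda}z_iz_j\Big)\le\exp\big(\epsilon^2\lambda nr^2/2+O(1)\big)\,.
\]
Write the covariates as $\sqrt{\mu/n}\,xu^\top+Z$ with $u$ and $Z$ standard Gaussian. Let $Q$ be the law of $Z$, and restrict to $\|u\|^2\le p+p^{2/3}$ in $p_x$. Then
\[
k(z)\le\E\big[\one\{\|u\|^2\le p+p^{2/3}\}\,e^{\mu r\langle u,u'\rangle}\big]\le\exp\big(\mu^2pr^2/2+o(n)\big)\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-noise}
If $\sS$ is $\frac a{1+a}$-bounded, then $\sS^\rho$ is $\frac{\rho^4a}{1+\rho^4a}$-bounded.
\end{lemma}

\begin{proof}
Average $p_x$ over the label noise. This replaces $k$ by $T_{\rho^2}k$, where $T_\theta$ is the noise operator on the cube. Bonami's inequality \cite{Bon70} states that $\|T_\theta k\|_{1+v/\theta^2}\le\|k\|_{1+v}$ for $v>0$ and $0<\theta\le1$. Take $v=1/a$ and $\theta=\rho^2$.
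\end{proof}

\begin{lemma}\label{lem-smooth}
If \eqref{eq-smooth} holds with constants $0<a\le\frac1{12}$ and $\kappa\le\frac a{26}$, then the source is $\frac a{1+a}$-bounded.
\end{lemma}

\begin{proof}
Put $s=\frac a{1+a}$, and let $\mathcal E$ be the event in \eqref{eq-smooth}. Let $Q$ be the law of $Y$ and $p_x=2^n\Pb(x\mid Y)\one_{\mathcal E}$. Then
\[
\E_z\Big[k(z)\prod_i(1+\tau z_i)\Big]=\E[\one_{\mathcal E}\mathcal Z(\tau)]\le\E[\one_{\mathcal E}\mathcal Z(|\tau|)]\,.
\]
Independent signs with mean $\tau$ have average $r$ with probability at least $e^{-nD(r\|\tau)}/(n+1)$. Therefore
\[
\tfrac1n\log k(z)\le D(r\|\tau)+\tfrac a2\tau^2+\kappa\tau^4+o(1)\,.
\]
Choose $\tau=r-sr(1-r^2)$. Then $D(r\|\tau)=\int_\tau^r\frac{r-u}{1-u^2}\,du\le\frac12s^2r^2(1-r^2)$. Using $a(1-s)=s$, we get
\[
D(r\|\tau)+\tfrac a2\tau^2+\kappa\tau^4\le\tfrac s2r^2+\big(\tfrac{as}2+\kappa\big)r^4\le s\big(\tfrac{r^2}2+\tfrac{r^4}{12}\big)\,.
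\]
This gives \eqref{eq-pointwise}.
\end{proof}

The last lemma is proved in Appendix~\ref{app-lower}.

\begin{lemma}\label{lem-graph}
For the source in Theorem~\ref{thm-examples}(3), with $\epsilon\le\epsilon_0(\Delta)$, we have for every $Y$ and all $\tau\in[0,1]$
\[
\log\mathcal Z(\tau)\le\tfrac12\|\sC-I\|_{\Fop}^2\,\tau^2+C_\Delta\,\epsilon^4\tau^4n\,.
\]
\end{lemma}

\section{An efficient algorithm based on adding precision matrices}\label{sec-alg}

\subsection{The fused matrix and theoretical guarantees}

Let $M^0_\ell$ be a score for $\sS_\ell$ with gain $a_\ell$, and suppose that $\sum_\ell a_\ell/(1+a_\ell)>1$. We discard any source with $a_\ell=0$. Let $M_\ell$ be the same matrix indexed by subjects, so that $M_\ell(\pi_\ell(i),\pi_\ell(j))=M^0_\ell(i,j)$. There is a unique $\Lambda>1$ with
\begin{equation}\label{eq-Lambda}
\sum_\ell\frac{a_\ell}{\Lambda+a_\ell}=1\,.
\end{equation}
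For $0\le t<1$ define
\begin{equation}\label{eq-H}
B_\ell(t)=I+tM_\ell,\qquad H(t)=\sum_\ell B_\ell(t)^{-1}-(L-1)I\,.
\end{equation}
Since $B_\ell(t)\succeq(1-t)I$, these matrices have bounded norm. The fused matrix $H$ adds the precision matrices of the sources and counts the common prior once.

\begin{alg}[Fusion of arbitrary sources]\label{alg-main}
\leavevmode
\begin{enumerate}
\item {\bf Input:} scores $M_1,\ldots,M_L$, their gains, and a threshold $c_0>0$.
\item Form $H=H(\Lambda^{-3/4})$.
\item Minimize $\langle H,X\rangle$, up to additive error $1$, subject to $X\succeq0$, $X\one=0$ and $X_{ii}\le1$ for all $i$.
\item {\bf Output:} the estimator $X$. Declare $\Pb$ if $\langle H,X\rangle\le-c_0n$, and $\Qb$ otherwise.
\end{enumerate}
\end{alg}

The guarantee follows from two propositions. The first gives a negative direction when $t>\Lambda^{-1}$. The second rules out negative directions unrelated to the labels when $t<\Lambda^{-1/2}$. The two ranges overlap exactly when $\Lambda>1$.

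\begin{proposition}\label{prop-signal}
Let $\Lambda^{-1}<t<\Lambda^{-1/2}$. There is $c>0$ such that, with high probability under $\Pb$, some $y\in[-1,1]^n$ with $y\perp\one$ has $\langle y,H(t)y\rangle_n\le-c$.
\end{proposition}

\begin{proposition}\label{prop-noise}
Let $0<t<\Lambda^{-1/2}$. Under $\Pb$,
\[
\min\big\{\langle y,H(t)y\rangle_n:\ y\in[-1,1]^n,\ y\perp\mathcal V\big\}\to0\,.
\]
Under $\Qb$ the same holds with $\mathcal V$ replaced by the span of $\one$.
\end{proposition}

For example, take $d\ge3$ perfect matchings under $\Qb$, and let $A$ be the sum of their adjacency matrices. Then $\Lambda=d-1$ and $(1-t^2)H(t)=(1+(d-1)t^2)I-tA$. Proposition~\ref{prop-noise} gives Friedman's bound $2\sqrt{d-1}$ on bounded test vectors.

\begin{thm}\label{thm-alg}
For small enough $c_0$, Algorithm~\ref{alg-main} achieves strong detection. Under $\Pb$ its output satisfies $\langle X,\Theta\rangle\ge cn^2$ with high probability, and so it achieves weak recovery.
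\end{thm}

\subsection{Scores for specific sources}

The next lemma is proved in Appendix~\ref{app-scores}.

\begin{lemma}\label{lem-scores}
\begin{enumerate}
\item[(a)] If $M$ is a score for $\sS$ with gain $a$, then $\rho^2M$ is a score for $\sS^\rho$ with gain $\rho^4a$.
\item[(b)] The SBM and the covariate matrix have scores with gains arbitrarily close to $s/(1-s)$, where $s=\epsilon^2\lambda$ and $s=\mu^2/\gamma$ respectively.
\item[(c)] In Theorem~\ref{thm-examples}(3), $\sC-I$ is a score. Its gain $a$ is the limit of $\|\sC-I\|_n^2$, and $\epsilon^2\le a\le4\Delta^2\epsilon^2$.
\end{enumerate}
The scores in (b) and (c) can be computed in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm-main} and \ref{thm-examples}]
Theorem~\ref{thm-main} follows from Theorem~\ref{thm-alg} and Proposition~\ref{prop-lower}.

We next note that an $s$-bounded source has $1-1/\chi\le s$. Otherwise, combine it with an SBM having $1/\chi<\epsilon^2\lambda<1-s$. By Lemmas~\ref{lem-meanfield} and \ref{lem-scores}(b), Proposition~\ref{prop-lower} and Theorem~\ref{thm-alg} would contradict each other.

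So for Theorem~\ref{thm-examples} it suffices to match the lower bounds on $\chi$ from Lemma~\ref{lem-scores} with $s$-boundedness. For (1) and (2), use Lemmas~\ref{lem-meanfield} and \ref{lem-noise}. For (3), Lemmas~\ref{lem-graph} and \ref{lem-scores}(c) give \eqref{eq-smooth} with $\kappa=C_\Delta\epsilon^4$, and Lemma~\ref{lem-smooth} applies for small $\epsilon$. For (4), label noise replaces $\mathcal Z(\tau)$ by $\mathcal Z(\rho^2\tau)$. Lemma~\ref{lem-smooth} then applies with the constants $\rho^4a$ and $\rho^8\kappa$.
\end{proof}

\section{Statistical analysis of the fused matrix}\label{sec-analysis}

We condition on $\sigma$, on the site labels $\sigma\circ\pi_\ell$, and on the $Y_\ell$. We may assume that label $c$ occurs $(\varpi(c)+o(1))n$ times and that \eqref{S1}--\eqref{S3} hold. The matrices $M^0_\ell$ are now deterministic. The $\pi_\ell$ are independent and uniform among the label-preserving bijections. Under $\Qb$ we condition on the $Y_\ell$ only, and the same description holds with a single label. Condition \eqref{S1} is used only for Proposition~\ref{prop-signal}, so $\Qb$ needs no separate treatment.

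\subsection{Alternating products}

A \emph{word} is a sequence $w=\ell_1\cdots\ell_k$ in $[L]$ whose consecutive letters differ. Put $M_w=M_{\ell_1}\cdots M_{\ell_k}$, with $M_\emptyset=I$. Let $z,z'$ be independent vectors of uniform signs. The \emph{word vectors} are the vectors $M_wb$ with $b\in\{\one_1,\ldots,\one_q,z,z'\}$.

A word may use the same source many times. The next lemma shows that a word vector nevertheless looks like independent noise to every source other than the one that acted last. Its proof is in Appendix~\ref{app-decouple}.

\begin{lemma}\label{lem-decouple}
Fix finitely many word vectors and $\varepsilon>0$. There is a constant $T$ such that every subsequence has a further subsequence along which the following hold, on an enlarged probability space. A \emph{replacement} of a vector has entries in $[-T,T]$ and lies within $\varepsilon$ of it in $\|\cdot\|_n$ with high probability.
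\begin{enumerate}
\item[(a)] The vectors with $w\ne\emptyset$ have replacements with this property. Collect into one array those whose word starts with $\ell$. The rows of these $L$ arrays and the pairs $(z_i,z_i')$ are all mutually independent. The law of a row depends only on $\ell$ and on the label of the subject.
\item[(b)] For each $\ell$, the vectors $(M_wb)\circ\pi_\ell$ with $w$ not starting with $\ell$ have replacements that form an array with independent rows. The law of a row depends only on the label of the site. The replacement of $z\circ\pi_\ell$ consists of uniform signs, independent of the columns with $w\neq\emptyset$.
\end{enumerate}
\end{lemma}

In what follows, linear combinations have coefficients that do not depend on $n$. Let $\mathcal U_\ell$ consist of the linear combinations of the $\one_c$ and of the word vectors whose word starts with $\ell$. Let $\mathcal W_\ell$ consist of the linear combinations of the word vectors whose word does not start with $\ell$. The empty word is allowed here.

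\begin{lemma}\label{lem-rules}
\begin{enumerate}
\item[(i)] If $h\in\mathcal W_\ell$, then $\|\sP M_\ell h^\circ\|_n\to0$ and $\|M_\ell h^\circ\|_n^2\le a_\ell\|h^\circ\|_n^2+o(1)$.
\item[(ii)] If $u\in\mathcal U_\ell$, $v\in\mathcal U_m$ and $\ell\ne m$, then $\langle u^\circ,v^\circ\rangle_n\to0$.
\item[(iii)] For every linear combination $y$ of word vectors and every $\varepsilon>0$, there is $T$ such that $\|y-[y]_T\|_n\le\varepsilon$ with high probability.
\item[(iv)] If $w\ne\emptyset$, then $\frac1n\sum_i(M_w)_{ii}^2\to0$. If also $w$ does not start with $\ell$, then $\frac1n\tr(\psi(M_\ell)M_w)\to0$ for every bounded function $\psi$ on $[-1,K]$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the matrices have bounded norm. We may therefore argue along subsequences, using replacements of arbitrary accuracy.

For (i), let $\zeta$ be the replacement of $h\circ\pi_\ell$ minus its mean. It approximates $h^\circ\circ\pi_\ell$. Its entries are independent, bounded and centered, so $\langle M^0_\ell\one_c,\zeta\rangle_n\to0$. The quadratic form $\|M^0_\ell\zeta\|_n^2$ has variance $O(1/n)$. Its mean is $\frac1n\sum_{i,j}M^0_\ell(i,j)^2\,\E\zeta_j^2$. Since $\E\zeta_j^2$ depends only on the label of $j$, condition \eqref{S2} bounds this mean by $a_\ell\E\|\zeta\|_n^2+o(1)$.

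Part (ii) follows from Lemma~\ref{lem-decouple}(a) and the law of large numbers. Part (iii) holds because replacements are bounded.

For (iv), parts (a) and (b) of Lemma~\ref{lem-decouple} give, respectively,
\[
\frac1n\sum_iz_iz_i'(M_wz)_i(M_wz')_i\to0,\qquad\langle z,\psi(M_\ell)M_wz\rangle_n\to0\,.
\]
Both quantities are bounded. Averaging over $z$ and $z'$ gives the two claims.
\end{proof}

\begin{lemma}\label{lem-decay}
Let $d^1_\ell\in\mathcal U_\ell$ satisfy $\|\sP d^1_\ell\|_n\to0$, and put $d^{k+1}_\ell=M_\ell\sum_{m\ne\ell}d^k_m$. Then $\|\sP d^k_\ell\|_n\to0$ and $\|d^k_\ell\|_n^2\le C\Lambda^k+o(1)$ for each $k$, where $C$ does not depend on $k$.
\end{lemma}

\begin{proof}
We have $d^k_\ell\in\mathcal U_\ell$ and $\sum_{m\ne\ell}d^k_m\in\mathcal W_\ell$. By induction, Lemma~\ref{lem-rules}(i) gives the first claim. Together with (ii) it gives
\[
\|d^{k+1}_\ell\|_n^2\le a_\ell\sum_{m\ne\ell}\|d^k_m\|_n^2+o(1)\,.
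\]
By \eqref{eq-Lambda}, the positive numbers $e_\ell=a_\ell/(\Lambda+a_\ell)$ satisfy $a_\ell\sum_{m\ne\ell}e_m=\Lambda e_\ell$. Hence $\|d_\ell^k\|_n^2\le Ce_\ell\Lambda^k+o(1)$ by induction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-signal}}

Put $d^1_\ell=(M_\ell\xi-a_\ell\xi)/(1+ta_\ell)$. By \eqref{S1}, Lemma~\ref{lem-decay} applies. For a large constant $N$ define
\[
y=\xi+\sum_{k=1}^Nt^k\sum_md^k_m,\qquad h_\ell=\frac\xi{1+ta_\ell}+\sum_{k=1}^Nt^k\sum_{m\ne\ell}d^k_m\,.
\]
The recursion gives $B_\ell h_\ell=y+t^{N+1}d_\ell^{N+1}$. Apply $B_\ell^{-1}$ and sum over $\ell$ to get
\[
Hy=-\beta\xi-t^{N+1}\sum_\ell B_\ell^{-1}d^{N+1}_\ell,\qquad\beta=\sum_\ell\frac{ta_\ell}{1+ta_\ell}-1\,.
\]
Since $t>\Lambda^{-1}$, we have $\beta>0$. Since $t^2\Lambda<1$, Lemma~\ref{lem-decay} gives $\|y\|_n\le C+o(1)$ with $C$ independent of $N$. It also gives $\|\sP y-\xi\|_n\to0$. Therefore
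\[
\langle y,Hy\rangle_n\le-\beta+C(t^2\Lambda)^{N/2}+o(1),\qquad\langle y,\one\rangle_n\to0\,.
\]
Fix $N$ large. By Lemma~\ref{lem-rules}(iii), we can clip $y$ at a constant level $T$ and subtract the mean, while keeping the quadratic form below $-\beta/2$. Dividing by $2T$ gives the required vector.\qed

\subsection{Proof of Proposition~\ref{prop-noise}}

We use a Gaussian field whose covariance is a regularized inverse of $H$. For $\eta\in(0,1)$ put $\phi(\lambda)=1/\max\{\lambda,\eta\}$ and $\Sigma=\phi(H(t))$. The next lemma is proved in Appendix~\ref{app-logdet}.

\begin{lemma}\label{lem-logdet}
There is a constant $C$, independent of $\eta$, such that with high probability
\[
\sum_i|\Sigma_{ii}-1|\le C\eta n,\qquad\log\det\Sigma-\tr(H\Sigma)+n\ge\sum_\ell\log\det B_\ell-C\eta n\,.
\]
\end{lemma}

For fixed $\eta$, all the quantities in the lemma are $O(n)$. So both bounds also hold in expectation, up to $o(n)$.

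Let $y$ attain the minimum in Proposition~\ref{prop-noise}. Fix $\theta\in(0,1)$. Given the permutations, sample $g\sim\mathcal N(\theta y,\Sigma)$. Let $\mathsf N=\mathcal N(0,I)$, and let $R_\ell$ be the density of $\mathcal N(0,B_\ell)$ with respect to $\mathsf N$. Let $\overline R_\ell$ be the average of $R_\ell$ over $\pi_\ell$. It is a deterministic probability density, invariant under label-preserving permutations of the coordinates.

\medskip\noindent{\bf Step 1: an entropy inequality.} If $g$ had law $\mathsf N$ and were independent of the permutations, then $\prod_\ell R_\ell(g)/\overline R_\ell(g)$ would have mean one, because the $\pi_\ell$ are independent. The variational formula for relative entropy therefore gives
\[
\E\sum_\ell\log R_\ell(g)-\E\,\KL\big(\mathcal N(\theta y,\Sigma)\,\|\,\mathsf N\big)\le\sum_\ell\E\log\overline R_\ell(g)\,.
\]
The terms on the left are explicit:
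\begin{align*}
\sum_\ell\log R_\ell(g)&=-\tfrac12\sum_\ell\log\det B_\ell-\tfrac12\langle g,(H-I)g\rangle\,,\\
\KL\big(\mathcal N(\theta y,\Sigma)\,\|\,\mathsf N\big)&=\tfrac12\big(\tr\Sigma-n-\log\det\Sigma+\theta^2\|y\|^2\big)\,.
\end{align*}
Substituting these and using Lemma~\ref{lem-logdet}, we obtain
\begin{equation}\label{eq-entropy}
-\frac{\theta^2}2\,\E\langle y,Hy\rangle_n\le\frac1n\sum_\ell\E\log\overline R_\ell(g)+C\eta+o(1)\,.
\end{equation}

\medskip\noindent{\bf Step 2: the right-hand side is of order $\theta^4$.} The function $\overline R_\ell$ sees only the empirical law of $g$ within each label class. We use this to replace $g$ by a vector with independent entries. Given the permutations, let $g'_i=\theta y'_i+Z_i$. Here all the variables are independent, $Z_i$ is standard normal, and $y'_i$ is a uniformly chosen entry of $y$ from the class of $i$.

Since $y\perp\mathcal V$, each $y_i'$ is centered. Let $y_i''$ be an independent copy. Jensen's inequality and Hoeffding's lemma give
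\[
\KL\big(\operatorname{Law}(g_i')\,\|\,\mathcal N(0,1)\big)\le\log\E\,e^{\theta^2y_i'y_i''}\le\theta^4/2\,.
\]
Since $\int\overline R_\ell\,d\mathsf N=1$, the variational formula yields
\begin{equation}\label{eq-quartic}
\E\log\overline R_\ell(g')\le\theta^4n/2\,.
\end{equation}

We now compare $g$ with $g'$, still given the permutations. For either vector, the average of a Lipschitz function over a class has variance $O_\eta(1/n)$. For $g$ this is the Gaussian Poincar\'e inequality, since $\|\Sigma\|\le1/\eta$. The entries have fourth moments $O_\eta(1)$. Hence, in each class, the expected squared $W_2$ distance from the empirical law to its mean tends to $0$ uniformly.

In a class, the two mean laws are the averages over $i$ of $\mathcal N(\theta y_i,\Sigma_{ii})$ and of $\mathcal N(\theta y_i,1)$. Their squared $W_2$ distance is at most the class average of $|\Sigma_{ii}-1|$. So some label-preserving rearrangement $g''$ of $g'$ satisfies
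\[
\E\|g-g''\|_n^2\le C\eta+o(1)\,.
\]
For all $u,v$ we have $|\log R_\ell(u)-\log R_\ell(v)|\le C\|u-v\|(\|u\|+\|v\|)$, and this bound passes to $\overline R_\ell$. Also $\overline R_\ell(g'')=\overline R_\ell(g')$. Combining these facts with \eqref{eq-entropy} and \eqref{eq-quartic} gives
\[
-\frac{\theta^2}2\,\E\langle y,Hy\rangle_n\le\frac{L\theta^4}2+C\sqrt\eta+o(1)\,.
\]
Let $n\to\infty$, then $\eta\to0$, and then $\theta\to0$. We get $\liminf\E\langle y,Hy\rangle_n\ge0$. The minimum is never positive, so it tends to $0$ in probability.\qed

\subsection{Proof of Theorem~\ref{thm-alg}}

Let $X$ be feasible and let $g\sim\mathcal N(0,X)$. The vector $([g]_T)^\circ$ is orthogonal to $\mathcal V$ and has entries in $[-2T,2T]$. Also $\E_g\|g^\circ-([g]_T)^\circ\|_n^2\le3/T^2$. Applying Proposition~\ref{prop-noise} and letting $T\to\infty$, we get $\E_g\langle g^\circ,Hg^\circ\rangle_n\ge-o(1)$. Since $\|H\|\le C$, it follows that
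\begin{equation}\label{eq-sound}
\tfrac1n\langle H,X\rangle\ge-C\big(\tfrac1n\langle\sP,X\rangle\big)^{1/2}-o(1)\quad\text{uniformly over feasible }X\,.
\end{equation}

Under $\Qb$, the matrix $\sP$ projects onto $\one$. So $\langle\sP,X\rangle=0$, and the value of the program is $-o(n)$.

Under $\Pb$, the matrix $yy^\top$ from Proposition~\ref{prop-signal} is feasible, so the value is at most $-cn$. This proves strong detection. By \eqref{eq-sound}, the output has $\langle\sP,X\rangle\ge c'n$. Finally, $n\sP_{ij}=\Theta_{ij}+1+o(1)$, while $|X_{ij}|\le1$ and $X\one=0$. Hence $\langle X,\Theta\rangle\ge(c'-o(1))n^2$. Both matrices have Frobenius norm $O(n)$, so this is weak recovery.\qed

\appendix

\section{Supplementary proofs in Section~\ref{sec-lower}}\label{app-lower}

\subsection{Proof of Lemma~\ref{lem-graph}}

The posterior is proportional to $\prod_{ij}(1+\epsilon Y_{ij}x_ix_j)$. For an edge set $E$, let $\partial E$ be its set of vertices of odd degree, and put $Y_E=\prod_{e\in E}Y_e$. Expanding the product gives $\mathcal Z(\tau)=\Xi(\tau)/\Xi(0)$, where
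\[
\Xi(\tau)=\sum_{E,E':\ \partial E=\partial E'}\tau^{|\partial E|}\,\epsilon^{|E|+|E'|}\,Y_EY_{E'}\,.
\]
View $(E,E')$ as an edge set in the graph with every edge doubled. The constraint and the weight both factor over its connected components. So $\Xi$ is the partition function of a gas of vertex-disjoint polymers.

We have $|\partial E|\le|E|+|E'|$. For complex $|\tau|\le R$ with $R\ge1$, a polymer with $m$ edges thus has weight at most $(\epsilon R)^m$ in modulus. It has at most $2m$ vertices, and at most $(2\Delta)^{2m}$ such polymers contain a given vertex.

The Koteck\'y--Preiss criterion \cite{KP86} states that the partition function is nonzero if $\sum_{\Gamma\ni v}|\mathrm{weight}(\Gamma)|\,e^{|V(\Gamma)|}\le1$ for every vertex $v$. This holds with $R=1/(8e^2\Delta^2\epsilon)$, and $R\ge2$ when $\epsilon$ is small.

Now $\mathcal Z$ is an even polynomial of degree at most $n$, with $\mathcal Z(0)=1$. Hence $\mathcal Z(\tau)=\prod_{j\le n/2}(1+\zeta_j\tau^2)$ with $|\zeta_j|\le R^{-2}$. Its $\tau^2$ coefficient is $\sum_j\zeta_j=\frac12\|\sC-I\|_{\Fop}^2$. The lemma follows from $|\log(1+u)-u|\le|u|^2$ for $|u|\le\frac12$.\qed

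\section{Supplementary proofs in Section~\ref{sec-alg}}\label{app-scores}

\subsection{Proof of Lemma~\ref{lem-scores}}

{\bf Label noise.} Let $\sigma'$ be the resampled labeling, and use primes for its vectors. Given $(\sigma',Y)$, the labels $\sigma_i$ are independent. The conditional means of $\xi$ and $\one_c$ are $\rho\xi'$ and $\rho\one_c'+(1-\rho)\varpi(c)\one$.

Summing \eqref{S1} over $c$ gives $\langle\one,M\xi'\rangle_n\to0$. Since $M$ has zero diagonal, the conditional mean of $\langle\one_c,M\xi\rangle_n$ tends to $\rho^2a\varpi(c)f(c)$. Its conditional variance is $O(1/n)$, because $\|M\|$ is bounded. In the same way, \eqref{S2} holds for $M$ and $\sigma$ with the same $a$. For \eqref{S3}, let $\zeta$ be $\one_c$ minus its conditional mean. Then $\E\|M\zeta\|_4^4=O(n)$. Moreover $\|M\zeta\|_4$ has variance $O(1)$, as a convex Lipschitz function of independent bounded variables. Multiplying $M$ by $\rho^2$ proves (a).

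\medskip\noindent{\bf The SBM.} Averages of bounded local functions of the labeled SBM converge to their means on the Poisson$(\lambda)$ Galton--Watson tree with broadcast labels \cite{MNS15}. Let $o$ be the root and put $\Gamma(i,j)=\epsilon^{\operatorname{dist}(i,j)}$. The tree is independent of $\sigma_o$, and $\E[\xi_j\mid\sigma_o,\text{tree}]=\Gamma(o,j)\xi_o$. The kernel $\Gamma$ is a covariance, so it is positive semidefinite. For kernels on the tree, write $(A,A')=\E\sum_jA(o,j)A'(o,j)$, with norm $|\cdot|$. Then $|\Gamma-I|^2=\sum_{k\ge1}s^k=s/(1-s)$.

Define $A_m$ on any graph as follows. Delete the edges at vertices of degree above $m$, form $\epsilon^{\operatorname{dist}}$, and set it to zero at distances above $m$. This kernel is local, has unit diagonal, and has absolute row sums bounded by a constant $K_m$. Also $|A_m-\Gamma|\to0$.

We next make it positive semidefinite. If $U$ is a polynomial in $A_m$, the mass transport principle gives $(U^2,\Gamma)=\E\langle Ue_o,\Gamma Ue_o\rangle\ge0$. Let $A_m^-\succeq0$ be the negative part of $A_m$. Approximating its square root by polynomials gives $(A_m^-,\Gamma)\ge0$. Hence
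\[
|A_m^-|^2=-(A_m^-,A_m)\le(A_m^-,\Gamma-A_m)\,,
\]
and so $|A_m^-|\to0$. Choose a polynomial $P_m$ with $u_+\le P_m(u)\le u_++1/m$ on $[-K_m,K_m]$. Then $P_m(A_m)$ is local and positive semidefinite on every graph, and it converges to $\Gamma$. Its diagonal entries are at least $1$ and tend to $1$ in probability. Rescale it to have unit diagonal, and call the result $\widehat A_m$. By dominated convergence, $|\widehat A_m-\Gamma|\to0$.

Fix $\theta\in(0,1)$ and evaluate $M=\theta(\widehat A_m-I)$ on the SBM. By local convergence, \eqref{S1} holds with $a=\theta(\widehat A_m-I,\Gamma-I)$. For large $m$ we have $\theta^2|\widehat A_m-I|^2\le a$, which gives \eqref{S2}. The bounded row sums give \eqref{S3}. Let $m\to\infty$ and then $\theta\to1$.

\medskip\noindent{\bf Covariates.} Put $W=YY^\top/p$ and $\mathsf T=I+\frac\mu n\Theta$. We use three standard facts \cite{BS06,BMP07}. First, since $\mu^2<\gamma$, we have $\|W\|\to(1+\sqrt\gamma)^2$. Second, for $\zeta>(1+\sqrt\gamma)^2$, the normalized trace of $(\zeta-W)^{-1}$ converges to the solution $G(\zeta)\in(0,\frac1{\gamma+\sqrt\gamma})$ of
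\[
\zeta=\frac1G+\frac1{1-\gamma G}\,.
\]
Third, between unit vectors that depend only on $\sigma$, the matrix $(\zeta-W)^{-1}$ agrees with $(\zeta-\mathsf T/(1-\gamma G))^{-1}$ up to $o(1)$.

Take $\zeta=(1+\mu)(1+\gamma/\mu)$, for which $G=\frac\mu{\gamma(1+\mu)}$. Put $A=G^{-1}(\zeta-W)^{-1}$. The vector $\xi$ is asymptotically an eigenvector of $\mathsf T$ with eigenvalue $1+\mu$. The facts above give
\[
\tfrac1n\tr A\to1,\qquad\tfrac1n\tr A^2\to-\frac{G'(\zeta)}{G^2}=\frac1{1-s},\qquad\langle\one_c,A\xi\rangle_n\to\frac{\varpi(c)f(c)}{1-s}\,.
\]
The law of $A$ is invariant under rotations of $\mathcal V^\perp$. Concentration on the sphere gives $A_{ii}\to1$ and $(A^2)_{ii}\to1/(1-s)$, uniformly in $i$. It also gives $\|A\one_c\|_4^4\le Cn$ with high probability. Since $A\succeq(G\zeta)^{-1}I$ with high probability, the off-diagonal part of $A$ is a score with gain $s/(1-s)$. We set it to zero on the exceptional event.

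\medskip\noindent{\bf Bounded-degree graphs.} The posterior is an Ising model whose Dobrushin coefficients are at most $\epsilon$ on each edge. Let $A$ be the adjacency matrix, and assume $\Delta\epsilon\le\frac14$. Dobrushin's comparison theorem \cite[Chapter~8]{Geo11} gives $|\sC_{ij}|\le\sum_k(\epsilon^kA^k)_{ij}$. It also shows that the edges at distance more than $m$ from $\{i,j\}$ affect $\sC_{ij}$ by $O(4^{-m})$.

So $M=\sC-I$ has absolute row sums at most $2\Delta\epsilon$, and its rows are uniformly approximated in $\ell^1$ by local functions. The sums in \eqref{S1} and \eqref{S2} therefore concentrate. Their means follow from $\E[x\mid Y]=0$ and $\E[xx^\top\mid Y]=\sC$, and they show that $M$ is a score with gain $a=\lim\|M\|_n^2\le4\Delta^2\epsilon^2$. On each edge $\E\sC_{ij}^2\ge\epsilon^2$, so $a\ge\epsilon^2$. Under Dobrushin's condition the Glauber dynamics mixes in $O(n\log n)$ steps. Thus $\sC$ can be estimated to entrywise accuracy $n^{-2}$ in randomized polynomial time, which suffices.\qed

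\section{Supplementary proofs in Section~\ref{sec-analysis}}

\subsection{Proof of Lemma~\ref{lem-decouple}}\label{app-decouple}

{\bf Conditioning.} An \emph{array} has one row for each subject, or for each site of a source. Its rows take values in a finite set that does not depend on $n$. Let $\mathcal F$ be the $\sigma$-field revealed so far, initially generated by $z$ and $z'$. To \emph{send} an $\mathcal F$-measurable array through $\pi_\ell$ means to add its copy on the other side to $\mathcal F$. The \emph{$\ell$-color} of a subject or site consists of its label and its rows in all the arrays sent through $\pi_\ell$, in either direction.

Given $\mathcal F$, the $\pi_\ell$ are independent, and each is uniform among the bijections that preserve $\ell$-colors. This holds initially. Sending an array only refines the colors. Adding variables generated from $\mathcal F$ and fresh randomness changes nothing.

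Suppose that an array is sent, and that the empirical law of (old color, row) converges to a deterministic law $\nu$. Given the old $\mathcal F$, the received array is a uniform arrangement of a known multiset within each color class. Such an arrangement can be produced by drawing independent rows from $\nu(\cdot\mid\text{color})$ and then correcting the counts at uniformly chosen positions. Only $o(n)$ corrections are needed. So, using fresh randomness, we can build an \emph{ideal copy} of the received array. It differs from that array in $o(n)$ rows, and given the old $\mathcal F$ its rows are independent with laws $\nu(\cdot\mid\text{color})$. We may also prescribe other laws in an $\mathcal F$-measurable set of $o(n)$ rows.

\medskip\noindent{\bf The rounds.} We denote ideal copies by tildes. Put
\[
\mathtt I^0_\ell=(\one_1,\ldots,\one_q,z,z'),\qquad\mathtt I^k_\ell=(\widetilde{\mathtt O}^k_m)_{m\ne\ell}\quad(k\ge1)\,.
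\]
In round $k\ge0$, we send $\mathtt I^k_\ell$ to the sites of source $\ell$. We round $M^0_\ell\widetilde{\mathtt I}^k_\ell$ to a finite-valued array $\mathtt O^{k+1}_\ell$, and we send this array to the subjects. We maintain two properties.
\begin{itemize}
\item[$(\mathrm A_k)$] The pairs $(z_i,z'_i)$ and the rows of $\widetilde{\mathtt O}^{\le k}_1,\ldots,\widetilde{\mathtt O}^{\le k}_L$ are mutually independent. Given its label, a row of $\widetilde{\mathtt O}^{\le k}_\ell$ has the limiting empirical law of the rows of $\mathtt O^{\le k}_\ell$.
\item[$(\mathrm B_k)$] The rows of $\widetilde{\mathtt I}^{\le k}_\ell$ are independent. Given its label, each has the law of a row of $\mathtt I^{\le k}_\ell$.
\end{itemize}
Property $(\mathrm A_0)$ is trivial. Assume that $(\mathrm A_k)$ and all the earlier properties hold.

\medskip\noindent{\bf From subjects to sites.} The array $\mathtt I^{\le k}_\ell$ does not involve $\widetilde{\mathtt O}_\ell$. By $(\mathrm A_k)$ and the law of large numbers, the empirical law of (label, inputs of $\ell$, outputs of $\ell$) converges. In the limit, inputs and outputs are independent given the label. So the limiting law of the new input, given the color, depends only on the label and on the earlier inputs. We evaluate this conditional law at the ideal earlier inputs, which changes $o(n)$ rows. The resulting ideal copy satisfies $(\mathrm B_k)$.

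\medskip\noindent{\bf From sites to subjects.} Write $\mathtt I=\widetilde{\mathtt I}^{\le k}_\ell$ and $M=M^0_\ell$. Consider
\[
\Phi=\sum_i\varphi_i\,\psi\big((M\mathtt I)_i\big)\,,
\]
where $\varphi_i$ is a bounded function of the label of $i$ and of $\mathtt I_i$, and $\psi$ is bounded with two bounded derivatives. Since $M_{ii}=0$, the two factors in each term are independent.

Resample row $j$ of $\mathtt I$. By Taylor's formula and $\sum_iM_{ij}^2\le C$, this changes $\Phi$ by at most
\[
C+C\,\Big|\sum_iM_{ji}\,\varphi_i\,\nabla\psi\big((M\mathtt I)_i\big)\Big|\,.
\]
The squares of these bounds sum to $O(n)$, because $\|M\|$ is bounded. The Efron--Stein inequality gives $\operatorname{Var}\Phi=O(n)$.

The columns of $M\E\mathtt I$ are combinations of the vectors $M\one_c$. The entries of $M(\mathtt I-\E\mathtt I)$ are weighted sums of independent bounded centered variables, with weights bounded in $\ell^2$. By \eqref{S3}, the average fourth moment of the entries of $M\mathtt I$ is therefore bounded.

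Hence, along a subsequence, the empirical law of (label, $\mathtt I_i$, $(M\mathtt I)_i$) converges to a deterministic law, together with its second moments. Under this law the last two components are independent given the label. Choose a rounding map with finite range that is almost surely continuous for the limit law and has mean squared error below $\delta^2$. Its range can be bounded in terms of $\delta$ and the fourth moment bound, so this bound does not depend on the subsequence.

The limiting law of the new output, given the color, now depends only on the label and on the earlier outputs. We evaluate it at the ideal earlier outputs, and we build the ideal copies for $\ell=1,\ldots,L$ in turn. This gives $(\mathrm A_{k+1})$.

\medskip\noindent{\bf Conclusion.} Changing $o(n)$ rows of a bounded array costs $o(1)$ in $\|\cdot\|_n$. By induction, with high probability, the columns of $\widetilde{\mathtt O}^k_\ell$ are within $C_k\delta$ of the word vectors whose word has length $k$ and starts with $\ell$. Here $C_k$ depends only on $k$ and $K$. The columns of $\widetilde{\mathtt I}^k_\ell$ approximate the other word vectors of length $k$ on the sites in the same way. For small $\delta$, property $(\mathrm A_k)$ gives (a), and $(\mathrm A_k)$ and $(\mathrm B_k)$ give (b).\qed

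\subsection{Proof of Lemma~\ref{lem-logdet}}\label{app-logdet}

{\bf An approximate inverse.} Let $D^k_\ell$ be the sum of $M_w$ over the words of length $k$ that start with $\ell$. Apply Lemma~\ref{lem-decay} with $d^1_\ell=M_\ell z$ and average over $z$. This gives $\|D^k_\ell\|_n^2\le C\Lambda^k+o(1)$. For $u\in[0,t]$ put
\[
S=I+\sum_{k=1}^Nu^k\sum_mD^k_m,\qquad S_\ell=I+\sum_{k=1}^Nu^k\sum_{m\ne\ell}D^k_m\,.
\]
In this proof, $B_\ell$, $H$ and $\Sigma=\phi(H)$ are evaluated at $u$. Direct multiplication gives
\begin{equation}\label{eq-ihara}
B_\ell^{-1}S=S_\ell-u^{N+1}B_\ell^{-1}D^{N+1}_\ell\,.
\end{equation}
Since $\sum_\ell S_\ell=I+(L-1)S$, we get $HS=I+E$, where $E$ is the sum of the error terms in \eqref{eq-ihara}. Recall that $t^2\Lambda<1$. For $N=N(\eta)$ large, with high probability and for all $u\le t$, we thus have $\|S\|_n\le C$, and each error term has $\|\cdot\|_n$ at most $\eta^2/L$.

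\medskip\noindent{\bf Few eigenvalues lie below $\eta$.} Let $\theta\ge\eta^2$, and let $\Pi_\theta$ be the spectral projection of $H$ onto $[-\theta,\theta]$. From $\Pi_\theta=\Pi_\theta HS-\Pi_\theta E$ we get $\|\Pi_\theta\|_n\le C\theta$. So at most $C\theta^2n$ eigenvalues lie in $[-\theta,\theta]$.

We have $H(0)=I$ and $\|H'(u)\|\le C$. Move from $0$ to $u$ in $O(\eta^{-2})$ steps, each of which shifts every eigenvalue by at most $\eta^2$. Taking $\theta=\eta^2$, we see that each step creates at most $C\eta^4n$ negative eigenvalues. Taking also $\theta=\eta$, we conclude that the projection $\Pi$ onto the eigenvalues below $\eta$ has rank at most $C\eta^2n$.

Since $\Sigma$ inverts $H$ on the range of $I-\Pi$,
\[
\Sigma-S=\eta^{-1}\Pi-\Pi S-\Sigma(I-\Pi)E\,.
\]
Each term on the right has trace norm at most $C\eta n$. So $\|\Sigma-S\|_*\le C\eta n$. By Lemma~\ref{lem-rules}(iv), $\sum_i|S_{ii}-1|=o(n)$. This proves the first claim.

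\medskip\noindent{\bf The determinant.} Let $\omega(\lambda)=\log\phi(\lambda)-\lambda\phi(\lambda)+1$. Then $\omega(1)=0$ and $\omega'=-\phi$. Using $\|\Sigma-S\|_*\le C\eta n$ and then \eqref{eq-ihara}, we get
\[
\frac d{du}\tr\omega(H)=\sum_\ell\tr\big(M_\ell B_\ell^{-2}\Sigma\big)=\sum_\ell\tr\big(M_\ell B_\ell^{-1}S_\ell\big)+O(\eta n)\,.
\]
By Lemma~\ref{lem-rules}(iv), for each $u$,
\[
\tr\big(M_\ell B_\ell^{-1}S_\ell\big)=\tr\big(M_\ell B_\ell^{-1}\big)+o(n)=\frac d{du}\log\det B_\ell+o(n)\,.
\]
Integrating over $u\in[0,t]$, with bounded convergence for the $o(n)$ terms, proves the second claim.\qed

\end{document}
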